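\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{The Role of Level Set Thickness in Density-Based Clustering:\\ Minimax Rates and Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of estimating, from $n$ samples in dimension $d\ge 2$, the level at which the upper level sets of a density split in two, together with the resulting clusters.
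As in the model of Steinwart (2015), the density may be discontinuous. Its level sets are controlled by a \emph{thickness} exponent $\gamma$, which limits how far a set recedes under erosion, and by a \emph{separation} exponent $\kappa$.
We show that the minimax rate for the split level is $(\log n/n)^{\gamma\kappa/(2\gamma\kappa+d)}$, and we determine the minimax rate for the clusters up to constants.
We then characterize the rates that one estimator can attain when the exponents are unknown.
In particular, the split level can be estimated at the minimax rate over a family of pairs $(\gamma,\kappa)$ if and only if the family is totally ordered. Otherwise a power of $n$ is lost.
When the separation condition is two-sided, we give an estimator that adapts to both exponents at no cost in the rate.
\end{abstract}

\section{Introduction}

Density-based clustering defines clusters as the connected components of the upper level sets of a density \citep{hartigan}.
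This definition underlies widely used methods such as DBSCAN \citep{ester}, and it makes clustering an estimation problem with a well-defined target.
The target is fragile, however, since a bridge that carries almost no probability can join two clusters into one.
Any finite-sample guarantee therefore needs an assumption that limits such bridges.

We work in the model of \citet{steinwart15}, which does this without any continuity assumption.
Every point of a level set must lie within distance of order $\delta^\gamma$ of the $\delta$-erosion of that set, and at height $s$ above the split the two clusters must be at least of order $s^{1/\kappa}$ apart.
Up to iterated logarithms, \citet{steinwart15} estimates the split level at the rate $(\log n/n)^{\gamma\kappa/(2\gamma\kappa+d)}$ and obtains a corresponding rate for the clusters. His data-driven tuning rule does not need $\kappa$, but it does need $\gamma$.
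To our knowledge, two basic questions about this model have remained open: (1) whether these rates are optimal, in particular when $\gamma<1$, and (2) whether $\gamma$ has to be known.

We answer both questions.
The main geometric observation is that a bridge of length $a$ can have thickness exponent $\gamma$ and volume only $O(a^{d/\gamma})$. For $\gamma<1$ this is far less than the volume of a cusp with the same exponent.
Hiding such a bridge gives the optimal lower bound for the split level. With a second construction and a new estimator of the clusters, we also obtain the exact minimax rate for the clusters (Theorem~\ref{thm:minimax}).
In the lower bound, only the distribution with the bridge needs a small $\gamma$, and only the distribution without it needs a small $\kappa$.
This asymmetry obstructs adaptation, and we prove that for the split level it is the only obstruction (Theorem~\ref{thm:adapt}).
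It disappears when the separation is also bounded from above (Theorem~\ref{thm:exact}).

\textbf{Related work:}
The model originates in \citet{steinwart11,steinwart15}. It has since been used with kernel density estimators \citep{sst} and random forests \citep{hang}.
These works prove guarantees for particular algorithms and do not give minimax lower bounds.
For the clusters, the rate in \citet{steinwart15} is $(\log n/n)^{\vartheta\varrho/(2\varrho+\vartheta d)}$ up to iterated logarithms, where $\varrho=\min\{\alpha,\vartheta\gamma\kappa\}$ and $\vartheta,\alpha$ are the exponents in Assumption~\ref{ass:flat} below. His data-driven guarantee for the clusters needs further conditions, including two-sided separation.
We show that the polynomial order of this rate is optimal, and that its logarithm can be removed exactly when $\alpha<\vartheta\gamma\kappa$. Our algorithm adapts to $\kappa$ and $\vartheta$ with no further conditions.
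Its first stage is a version of Steinwart's algorithm, and the upper bound for the split level with known $\gamma$ is essentially his. Unlike him, we treat the constants of the model as known.

Lower bounds for clustering are known in other models. \citet{cd} treat clusters that stay dense in a neighborhood of fixed width, and \citet{wlr} treat H\"older densities. Neither captures the dependence on $\gamma$.
For estimating a level set at a known level, see \citet{tsybakov97} and \citet{rv}. Our second stage uses a penalty on dyadic trees, as in \citet{sn} and \citet{wn}.

Our selection rule is the method of \citet{lepski}.
That adaptation between non-nested classes can cost a power of $n$ was shown for linear functionals by \citet{cl}, and our pairwise condition plays the role of their between-class modulus.
Using a two-sided condition to estimate an exponent parallels the use of self-similarity by \citet{gn}.
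The lower bounds rely on the standard mixture and hypercube arguments \citep{ingster,tsybakov09}.

\textbf{Notation:}
Throughout, $X=[0,1]^d$ with $d\ge2$, $\mu$ is Lebesgue measure, and distances are in the supremum norm.
Boxes and cubes are closed and axis-parallel, with nonempty interior.
For $A\subseteq X$, let $A^{+\delta}=\{x\in X:\dist(x,A)\le\delta\}$, $A^{-\delta}=\{x\in X:\dist(x,X\setminus A)>\delta\}$ and $\partial_\delta A=A^{+\delta}\setminus A^{-\delta}$.
Symmetric difference is denoted $\triangle$.
Constants in $O(\cdot)$ and $\asymp$ may depend on $d$, on the exponents and on the constant $L$ below. The symbol $C_d$ denotes constants that depend only on $d$.

\section{Problem Setup}

A learner observes $n$ independent samples from a distribution $P$ on $X$ with density $h$.
The level sets of $h$ are connected up to some level and then split in two. The learner aims to find this level and the two pieces.

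The details follow \citet{steinwart15}, with all constants merged into one known constant $L\ge24$.
The \emph{level set} $M_\rho$ is the support of the restriction of $\mu$ to $\{h\ge\rho\}$.
We call $P$ \emph{normal} if for every $\rho$, up to null sets, $M_\rho$ equals $\{h\ge\rho\}$ and its interior contains $\{h>\rho\}$.
The first assumption describes the split.

\begin{assumption}\label{ass:split}
$P$ is normal and $h\le L$. There is a \emph{split level} $\rho^*\ge0$ such that, with $\rho^{**}:=\rho^*+1/L$, each $\rho\in[0,\rho^{**}]$ satisfies one of the following:
(i) $\rho\le\rho^*$ and $M_\rho$ is connected;
(ii) $\rho\ge\rho^*$ and $M_\rho$ has exactly two connected components $A^1_\rho,A^2_\rho$, with $A^i_{\rho^{**}}\subseteq A^i_\rho$.
\end{assumption}

The \emph{clusters} are $A_i^*=\bigcup_{\rho\in(\rho^*,\rho^{**}]}A^i_\rho$. Their union $A^*$ equals $\{h>\rho^*\}$ up to a null set.
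We write $\mathbf A=(A_1^*,A_2^*)$ and measure the error of an estimate $\mathbf B=(B_1,B_2)$ by the pseudometric
\[
\ell(\mathbf B,\mathbf A)=\min_{\pi}\big\{\mu(B_1\triangle A^*_{\pi(1)})+\mu(B_2\triangle A^*_{\pi(2)})\big\},
\]
where $\pi$ ranges over the two permutations. Note that $\mu((B_1\cup B_2)\triangle A^*)\le\ell(\mathbf B,\mathbf A)\le2$.

The next two assumptions limit thin bridges and narrow valleys. The \emph{thickness function} of a set $M$ is $\psi_M(\delta)=\sup_{x\in M}\dist(x,M^{-\delta})$.

\begin{assumption}[Thickness $\gamma\in(0,1{]}$]\label{ass:thick}
$\psi_{M_\rho}(\delta)\le L\delta^\gamma$ for all $\rho\in[0,\rho^{**}]$ and $\delta\in(0,1/L]$.
\end{assumption}

\begin{assumption}[Separation $\kappa\in(0,\infty)$]\label{ass:sep}
$\dist(A^1_{\rho^*+s},A^2_{\rho^*+s})\ge s^{1/\kappa}/L$ for all $s\in(0,1/L]$.
\end{assumption}

The last assumption is needed only for estimating the clusters.

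\begin{assumption}[Flatness $\vartheta\in(0,\infty)$ and boundary exponent $\alpha\in(0,1{]}$]\label{ass:flat}
For all $s>0$, $\mu(\{0<h-\rho^*<s\})\le Ls^\vartheta$. For all $\rho\in(\rho^*,\rho^{**}]$, $\delta\in(0,1/L]$ and $i\in\{1,2\}$, $\mu(\partial_\delta A^i_\rho)\le L\delta^\alpha$.
\end{assumption}

Let $\cP(\gamma,\kappa)$ be the class defined by Assumptions \ref{ass:split}--\ref{ass:sep}, and let $\cP(\gamma,\kappa,\vartheta,\alpha)$ be the subclass that also satisfies Assumption~\ref{ass:flat}. These classes shrink as $\gamma$ or $\kappa$ increases.
Our results are stated in terms of the rates
\[
r_n(\beta)=\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d}},\qquad \xi_n=n^{-\frac{\vartheta\alpha}{2\alpha+\vartheta d}}.
\]

\section{Proposed Algorithm}

Algorithm~\ref{alg:main} has two stages. The first finds the split level and a set $V$ that separates the clusters. The second estimates the union $A^*$, at a resolution chosen independently of the first.

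Both stages use histograms. Let $\cD$ be the set of dyadic $\delta=2^{-j}\le1/L$ with $n\delta^d\ge\log n$, and take $n$ large enough that $\cD$ is nonempty. A \emph{cell} is a dyadic cube $Q\subseteq X$ of side $\delta\in\cD$. We write $\hat h(Q)$ for the number of samples in $Q$ divided by $n\delta^d$, and $\bar h(Q)=P(Q)/\delta^d$ for its mean. We identify a family of cells with its union, and set
\[
\eta_\delta=4\sqrt{L/(n\delta^d)},\qquad \eps_\delta=\eta_\delta\sqrt{\log n}.
\]

\begin{algorithm}[t]
\caption{}\label{alg:main}
\DontPrintSemicolon
\KwIn{the sample, $\gamma$, $\alpha$, $L$}
\tcp{Split level}
Let $\hat\rho_\gamma$ be the smallest $\lambda\in[0,L]\cap n^{-1}\mathbb Z$ such that $\hat\tau_\delta(\lambda)>2L\delta^\gamma$ for some $\delta\in\cD$.\;
For this $\lambda$ and $\delta$, take a $2L\delta^\gamma$-component $\cC$ of the vertices that contains an anchor. Let $V$ be the set of points that are strictly closer to $\cC$ than to every vertex outside $\cC$.\;
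If there is no such $\lambda$, set $\hat\rho_\gamma=L$ and $V=X$.\;
\tcp{Clusters}
Let $\hat S$ maximize $\mu(S)-2\,\mathrm{err}_\delta(S)$ over $\delta\in\cD$ and families $S$ of cells of side $\delta$, using \eqref{eq:err}.\;
\Return $\hat\rho_\gamma$ and $\mathbf B_\gamma=(\hat S\cap V,\ \hat S\setminus V)$.\;
\end{algorithm}

In the first stage, given $\delta$ and a level $\lambda$, a cell $Q$ of side $\delta$ is a \emph{vertex} if $\hat h(Q)\ge\lambda-\eps_\delta$ and an \emph{anchor} if $\hat h(Q)\ge\lambda+\eps_\delta$.
The \emph{$\tau$-components} of a family of cells are the components of the graph that joins cells at distance at most $\tau$.
The \emph{observed gap} $\hat\tau_\delta(\lambda)$ is the smallest $\tau\ge0$ for which all anchors lie in one $\tau$-component of the vertices. It is zero if there are no anchors.
The algorithm declares a split when the observed gap is too wide to be explained by a bridge of thickness exponent $\gamma$.

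In the second stage, a cell is \emph{rejected} if $\hat h(Q)\le\hat\rho_\gamma+\eta_\delta$.
This test has no logarithmic margin, so it may accept many cells outside $A^*$. We control these errors through the complexity of $S$.
Call a dyadic cube \emph{mixed} if it contains a cell in $S$ and a cell of the same size that is not in $S$. Let $K(S)$ be the number of mixed cubes and $N(S)$ the number of rejected cells in $S$. We define
\begin{equation}\label{eq:err}
\mathrm{err}_\delta(S)=\delta^d\big(2N(S)+\mathrm{pen}(S)\big)+2L\delta^\alpha,
\qquad
\mathrm{pen}(S)=2^{d+1}(K(S)+1)+2\log_2 n .
\end{equation}
We will see that $\mathrm{err}_\delta(S)$ is an upper confidence bound on $\mu(S\setminus A^*)$.
For fixed $\delta$, the objective is additive over cells and mixed cubes, so it can be maximized by a bottom-up pass over the dyadic tree. Ties are broken by a fixed rule.

\section{Risk Analysis}

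We first collect the geometric facts behind our upper and lower bounds. We then give the minimax rates, and finally turn to unknown exponents.

\subsection{Geometric Properties of Level Sets}\label{sec:geom}

The three propositions below are proved in Appendix~\ref{apx:geom}.
The first is a form of an argument of \citet{steinwart15}. It shows that the connectivity of a thick set can be read from the cells that it contains.

\begin{proposition}\label{prop:link}
Let $\psi_M(\delta)\le r$. Then every point of $M$ is within $r$ of a cell of side $\delta$ contained in $M$.
Moreover, take any family of cells of side $\delta$ that includes all those contained in $M$. As $\cC$ ranges over its $2r$-components, the sets $\cC^{+r}$ are disjoint, and each connected component of $M$ lies in one of them.
\end{proposition}

To verify thickness in our constructions, it is enough to find cubes of every size near every point.

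\begin{proposition}\label{prop:cube}
Suppose that for all $x$ in a dense subset of $M$ and all $u\in(0,1/8]$, the set $M\cap\{x\}^{+Cu^\gamma}$ contains a cube of side $u$. Then $\psi_M(\delta)\le3C\delta^\gamma$ for all $\delta\le1/24$.
\end{proposition}

The usual example of thickness exponent $\gamma$ is a cusp, whose volume over a length $a$ is of order $a^{1+(d-1)/\gamma}$.
Proposition~\ref{prop:cube} suggests a cheaper set, in which cubes of side $u$ are strung at spacing $u^\gamma$ on a very thin wire, for all scales $u$ at once. We call this set a \emph{necklace}.

\begin{proposition}\label{prop:neck}
For $\gamma,a\in(0,1]$, there is a connected finite union of boxes $Y=Y_\gamma(a)$ with $[0,a]\times\{0\}^{d-1}\subseteq Y\subseteq[0,a]^d$ such that every translated or reflected copy of $Y$ in $X$ has the following properties:
\begin{enumerate}
\item[(i)] $\mu(Y)\le3a^{d/\gamma}$;
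\item[(ii)] for all $x\in Y$ and $0<u\le a^{1/\gamma}$, the set $Y\cap\{x\}^{+2u^\gamma}$ contains a cube of side $u$;
\item[(iii)] $\mu(\partial_\delta Y)\le C_d\,a\delta$ for all $\delta\le a$.
\end{enumerate}
\end{proposition}

The volume of a necklace is thus comparable to that of its single largest cube. This is why nothing is gained by pooling samples along a possible bridge.

\subsection{Risk Bounds}

We now state the minimax rates. The infima range over all estimators.

\begin{theorem}\label{thm:minimax}
For all $\gamma\in(0,1]$, $\kappa>0$ and $L\ge24$,
\[
\inf_{\hat\rho}\ \sup_{P\in\cP(\gamma,\kappa)}\E|\hat\rho-\rho^*|\ \asymp\ r_n(\gamma\kappa).
\]
For all $\vartheta>0$ and $\alpha\in(0,1]$, if $L$ is large enough in terms of $d,\vartheta,\alpha$, then
\[
\inf_{\mathbf B}\ \sup_{P\in\cP(\gamma,\kappa,\vartheta,\alpha)}\E\,\ell(\mathbf B,\mathbf A)\ \asymp\ r_n(\gamma\kappa)^\vartheta+\xi_n .
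\]
Algorithm~\ref{alg:main}, which uses neither $\kappa$ nor $\vartheta$, attains both upper bounds for every $L\ge24$.
\end{theorem}

The upper bounds are proved in Appendix~\ref{apx:upper}. For the clusters, the triangle inequality gives
\begin{equation}\label{eq:decomp}
\ell(\mathbf B_\gamma,\mathbf A)\le\underbrace{\ell\big((A^*\cap V,A^*\setminus V),\mathbf A\big)}_{\text{Term I}}+\underbrace{\mu(\hat S\triangle A^*)}_{\text{Term II}}.
\end{equation}
Term I accounts for points assigned to the wrong cluster, and Term II for errors in the union of the clusters.
To bound Term I, let
\begin{equation}\label{eq:w}
w_n(\gamma,\kappa)=\min_{\delta\in\cD}\big\{(5L^2\delta^\gamma)^\kappa+5\eps_\delta\big\}
\end{equation}
if this minimum is at most $1/L$, and let $w_n(\gamma,\kappa)=L$ otherwise.
In the first case the minimizer has $5L^2\delta^\gamma<1$, so $w_n$ is nonincreasing in both arguments. Taking $\delta\asymp(\log n/n)^{1/(2\gamma\kappa+d)}$ shows that $w_n(\gamma,\kappa)=O(r_n(\gamma\kappa))$.

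\begin{lemma}\label{lem:one}
With probability at least $1-1/n$, simultaneously for all $(\gamma,\kappa)$ such that $P\in\cP(\gamma,\kappa)$, we have $0\le\hat\rho_\gamma-\rho^*\le w_n(\gamma,\kappa)$. Under Assumption~\ref{ass:flat}, we also have $\mathrm{Term\ I}\le2Lw_n(\gamma,\kappa)^\vartheta$ on the same event.
\end{lemma}

\begin{lemma}\label{lem:two}
Let Assumptions \ref{ass:split} and \ref{ass:flat} hold. With probability at least $1-2/n$, simultaneously for all values $\hat\rho_\gamma\ge\rho^*$, we have $\mathrm{Term\ II}\le C\big((\hat\rho_\gamma-\rho^*)^\vartheta+\xi_n\big)$, where $C=C(d,L,\vartheta,\alpha)$.
\end{lemma}

The lower bounds are proved in Appendix~\ref{apx:lower}. The main step compares two classes that may have different exponents.

\begin{lemma}\label{lem:bridge}
Let $\gamma\le\gamma'$ and $\kappa'\le\kappa$. There is $c>0$ such that for all large $n$, every estimator satisfies
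\[
\sup_{P\in\cP(\gamma,\kappa)\cup\cP(\gamma',\kappa')}\E|\hat\rho-\rho^*|\ge c\,r_n(\gamma\kappa').
\]
If $\vartheta\gamma'\kappa\le1$ and $L$ is large enough in terms of $d,\vartheta$, then the supremum of $\E\,\ell(\mathbf B,\mathbf A)$ over $\cP(\gamma,\kappa,\vartheta,1)\cup\cP(\gamma',\kappa',\vartheta,1)$ is likewise at least $c\,r_n(\gamma\kappa')^\vartheta$.
\end{lemma}

The proof starts from a distribution in $\cP(\gamma',\kappa')$ with a valley of width $a$ and depth about $a^{\kappa'}$. A bridge made of necklaces, placed at one of many locations, raises the split level by this depth and gives a distribution in $\cP(\gamma,\kappa)$. The bridge cannot be detected when $na^{2\kappa'+d/\gamma}$ is a small multiple of $\log n$.

\subsection{Adaptation}\label{sec:adapt}

The rate in Lemma~\ref{lem:bridge} combines the thickness of one class with the separation of the other, so it can be slower than both minimax rates. The next theorem shows that these pairwise bounds determine exactly what one estimator can achieve. The proofs for this section are in Appendix~\ref{apx:adapt}.

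\begin{theorem}\label{thm:adapt}
Let $\Theta\subseteq(0,1]\times(0,\infty)$ and $b:\Theta\to(0,\infty)$. There is an estimator with
\[
\sup_{P\in\cP(\gamma,\kappa)}\E|\hat\rho-\rho^*|=O\big(r_n(b(\gamma,\kappa))\big)\quad\text{for every }(\gamma,\kappa)\in\Theta
\]
if and only if
\begin{equation}\label{eq:cond}
\min\{b(\gamma,\kappa),\,b(\gamma',\kappa')\}\le\gamma\kappa'\quad\text{for all }(\gamma,\kappa),(\gamma',\kappa')\in\Theta .
\end{equation}
Given $\vartheta$ and $\alpha$, condition \eqref{eq:cond} also yields an estimator of the clusters whose risk on $\cP(\gamma,\kappa,\vartheta,\alpha)$ is $O(r_n(b(\gamma,\kappa))^\vartheta+\xi_n)$ for every $(\gamma,\kappa)\in\Theta$.
\end{theorem}

\begin{corollary}\label{cor:adapt}
The following hold for estimation of the split level.
\begin{enumerate}
\item[(i)] One estimator attains the minimax rate for all $(\gamma,\kappa)\in\Theta$ if and only if $\Theta$ is totally ordered coordinatewise. In particular, $\gamma$ need not be known if $\kappa$ is known.
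\item[(ii)] An estimator that attains the minimax rate on $\cP(\gamma_0,\kappa)$ for every $\kappa>0$ has no polynomial rate on any class $\cP(\gamma,\kappa)$ with $\gamma<\gamma_0$.
\item[(iii)] One estimator attains the rate $r_n(\min\{\gamma,\kappa\}^2)$ on every class $\cP(\gamma,\kappa)$.
\end{enumerate}
\end{corollary}

Part (ii) explains why the existing methods that adapt to $\kappa$ take $\gamma$ as an input.
The obstruction can be removed if $\kappa$ can be estimated. Following \citet{steinwart15}, we call the separation \emph{exact} if, in addition to Assumption~\ref{ass:sep},
\begin{equation}\label{eq:exact}
\dist(A^1_{\rho^*+s},A^2_{\rho^*+s})\le Ls^{1/\kappa}\quad\text{for all }s\in(0,1/L].
\end{equation}
We denote the corresponding subclasses by $\cP_{\rm ex}$.

\begin{theorem}\label{thm:exact}
Fix $\gamma_0\in(0,1]$ and $\kappa_0>0$. There is one estimator of the split level whose risk on $\cP_{\rm ex}(\gamma,\kappa)$ is $O(r_n(\gamma\kappa))$ for all $\gamma\ge\gamma_0$ and $\kappa\ge\kappa_0$. This is the minimax rate on $\cP_{\rm ex}(\gamma,\kappa)$ whenever $L\ge4^{1+1/\kappa}$.
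Given $\vartheta$ and $\alpha$, there is also one estimator of the clusters whose risk on $\cP_{\rm ex}(\gamma,\kappa,\vartheta,\alpha)$ is $O(r_n(\gamma\kappa)^\vartheta+\xi_n)$ for all such $\gamma,\kappa$.
\end{theorem}

All of our estimators of the clusters use $\alpha$. We do not know whether this is necessary.

\section{An Example in the Plane}

Let $d=2$ and consider the pairs $(\gamma,\kappa)=(1/2,2)$ and $(\gamma',\kappa')=(1,1)$.
On each class, the minimax rate for the split level is $(\log n/n)^{1/4}$. By Lemma~\ref{lem:bridge}, a learner who is not told which class applies can do no better than $(\log n/n)^{1/6}$ on their union.
The clusters suffer in the same way. With $\vartheta=1/2$, $\alpha=1$ and $L$ large, each class has minimax rate $(\log n/n)^{1/8}$, while their union has minimax rate $(\log n/n)^{1/12}$.
If the separation is exact, Theorem~\ref{thm:exact} restores the exponents $1/4$ and $1/8$ on both classes at once.

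\appendix

\section{Proofs from Section \ref{sec:geom}}\label{apx:geom}

\subsection{Proof of Proposition \ref{prop:link}}
\begin{proof}
A cell of side $\delta$ that meets $M^{-\delta}$ is contained in $M$. These cells cover $M^{-\delta}$, which gives the first claim. Hence the sets $\cC^{+r}$ cover $M$. If two of them met, then two cells in different $2r$-components would be within distance $2r$, which is impossible. A connected set that is covered by finitely many disjoint closed sets lies in one of them.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cube}}
\begin{proof}
The center of a cube of side $3\delta$ contained in $M$ belongs to $M^{-\delta}$. Thus $\dist(x,M^{-\delta})\le C(3\delta)^\gamma\le3C\delta^\gamma$ on the dense subset, and on all of $M$ by continuity.
\end{proof}

\subsection{Proof of Proposition \ref{prop:neck}}
We use two elementary facts. First, $\partial_\delta(A\cup B)\subseteq\partial_\delta A\cup\partial_\delta B$. Second, if the first two sides of a box $R\subseteq X$ have length at most $p$, and $\delta\le p\le1$, then
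\begin{equation}\label{eq:box}
\mu(\partial_\delta R)\le C_d\,p\delta .
\end{equation}
Indeed, each of the $2d$ faces extends in at least one of the first two directions, so its $\delta$-neighborhood has volume at most $2\delta\cdot3p\cdot3^{d-2}$.

\begin{proof}
Let $u_i=(a2^{-i})^{1/\gamma}\le a2^{-i}$, and let $I\ge0$ be the smallest integer with $a2^{-I}\le a^{1/\gamma}$. For $0\le i\le I$, the \emph{beads} of generation $i$ are the $2^i$ cubes
\[
(ja2^{-i},0,\dots,0)+[0,u_i]^d,\qquad 0\le j<2^i .
\]
Let $Y$ be the union of all beads and the \emph{wire} $[0,a]\times[0,u_I]^{d-1}$, which we assign to generation $I$. Every bead meets the wire, so $Y$ is connected.

(i) Since $d/\gamma\ge2$, the beads have total volume at most $a^{d/\gamma}\sum_i2^{i(1-d/\gamma)}\le2a^{d/\gamma}$. Since $u_I\le a^{1/\gamma}2^{-I}$, the wire has volume at most $a2^{-I}a^{(d-1)/\gamma}\le a^{d/\gamma}$.

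(ii) Let $x$ lie in a box of generation $i$. If $u\le u_i$, this box contains a cube of side $u$ through $x$. Otherwise, let $k<i$ be the largest index with $u_k\ge u$. Then $u_{k+1}<u$, so $a2^{-k}<2u^\gamma$. Some bead of generation $k$ has its corner at $(p,0,\dots,0)$ with $0\le x_1-p\le a2^{-k}$. The other coordinates of $x$ lie in $[0,u_i]\subseteq[0,u]$. Hence the cube $(p,0,\dots,0)+[0,u]^d$, which is contained in this bead, lies within $2u^\gamma$ of $x$.

(iii) The beads of side less than $\delta$ lie in $[0,a]\times[0,\delta]^{d-1}$, whose $\delta$-neighborhood has volume at most $3^da\delta$. We apply \eqref{eq:box} to the wire and to the remaining beads. This suffices because
\[
\sum_{i\le I}2^iu_i\le(I+1)a^{1/\gamma}\le2^Ia^{1/\gamma}\le2a.\qedhere
\]
\end{proof}

\section{Proof of the Upper Bounds in Theorem \ref{thm:minimax}}\label{apx:upper}

We treat the split level and Term I in Section~\ref{apx:one}, and Term II in Section~\ref{apx:two}. They are combined in Section~\ref{apx:complete}.

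\subsection{Split Level and Term I (Proof of Lemma \ref{lem:one})}\label{apx:one}

Let $E_1$ be the event that $|\hat h(Q)-\bar h(Q)|\le\eps_\delta$ for all $\delta\in\cD$ and all cells $Q$ of side $\delta$.
The count in $Q$ is binomial with mean at most $Ln\delta^d$, and $n\delta^d\eps_\delta=4\sqrt{Ln\delta^d\log n}\le Ln\delta^d$. By Bernstein's inequality, each cell fails with probability at most $2n^{-6}$. There are at most $2n$ cells, so $E_1$ has probability at least $1-1/n$.

By normality, a cell contained in $M_\rho$ has $\bar h(Q)\ge\rho$, and a cell with $\bar h(Q)\ge\rho$ meets $M_\rho$. The following lemma uses this to compare the observed gap with the true one.

\begin{lemma}\label{lem:gap}
Let $P\in\cP(\gamma,\kappa)$, $\delta\in\cD$, $r=L\delta^\gamma$ and $\lambda\in[0,\rho^{**}]$. The following hold on $E_1$.
\begin{enumerate}
\item[(a)] If $M_\lambda$ is connected, then $\hat\tau_\delta(\lambda)\le2r$. Otherwise, $\hat\tau_\delta(\lambda)\le\dist(A^1_\lambda,A^2_\lambda)+2r$.
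\item[(b)] If $\hat\tau_\delta(\lambda)>2r$, then the set $V$ formed from $(\delta,\lambda)$ contains one component of $M_\lambda$ and is disjoint from the other.
\item[(c)] If $s\ge(5L^2\delta^\gamma)^\kappa$ and $\rho^*+s+2\eps_\delta\le\lambda\le\rho^{**}-2\eps_\delta$, then $\hat\tau_\delta(\lambda)\ge s^{1/\kappa}/(2L)>2r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every cell contained in $M_\lambda$ is a vertex, so Proposition~\ref{prop:link} applies to the vertices. Each component of $M_\lambda$ therefore lies in $\cC^{+r}$ for one $2r$-component $\cC$. Every anchor meets $M_\lambda$, so by disjointness it belongs to one of these $2r$-components.

If $M_\lambda$ is connected, there is only one of them. Otherwise, call them $\cC_1$ and $\cC_2$, possibly equal. They satisfy $\dist(\cC_1,\cC_2)\le\dist(A^1_\lambda,A^2_\lambda)+2r$, which proves (a).
In (b) we must have $\cC_1\ne\cC_2$, and the algorithm picks one of the two. A point of $A^i_\lambda$ is within $r$ of $\cC_i$ and farther than $r$ from all other vertices, which proves (b).

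For (c), write $A^i=A^i_{\rho^*+s}$, so that $\dist(A^1,A^2)\ge s^{1/\kappa}/L\ge5r$.
Every vertex has $\bar h(Q)\ge\lambda-2\eps_\delta\ge\rho^*+s$, and so it meets $A^1$ or $A^2$. A cell that meets $A^1$ and a cell that meets $A^2$ are at distance at least $s^{1/\kappa}/L-2\delta\ge s^{1/\kappa}/(2L)$.
It remains to find an anchor on each side. Take $x\in A^i_{\rho^{**}}$. By Proposition~\ref{prop:link}, some cell $Q\subseteq M_{\rho^{**}}$ is within $r$ of $x$. It is an anchor because $\hat h(Q)\ge\rho^{**}-\eps_\delta\ge\lambda+\eps_\delta$. It lies in $A^i$ because it is connected and $r<\dist(A^1,A^2)$.
\end{proof}

We can now prove Lemma~\ref{lem:one}.

\begin{proof}
We work on $E_1$, which does not depend on $(\gamma,\kappa)$. By Lemma~\ref{lem:gap}(a), no level below $\rho^*$ is selected. Since $\rho^*\le L$, we have $\rho^*\le\hat\rho_\gamma\le L$.
Write $w=w_n(\gamma,\kappa)$. If $w=L$, both claims are trivial.

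Otherwise, let $\delta$ be the minimizer in \eqref{eq:w} and $s=(5L^2\delta^\gamma)^\kappa$. Since $\eps_\delta\ge1/n$, some grid point $\lambda$ lies in $[\rho^*+s+2\eps_\delta,\rho^*+s+3\eps_\delta]$. It satisfies $\lambda+2\eps_\delta\le\rho^*+w\le\rho^{**}$. Lemma~\ref{lem:gap}(c) then gives $\hat\rho_\gamma\le\lambda\le\rho^*+w$.

In particular $\hat\rho_\gamma\le\rho^{**}$, so $V$ separates the two components of $M_{\hat\rho_\gamma}$ by Lemma~\ref{lem:gap}(b). The sets $A^i_\rho$ are nested in $\rho$, so $A_i^*\cap M_{\hat\rho_\gamma}\subseteq A^i_{\hat\rho_\gamma}$. Therefore only points of $A^*\setminus M_{\hat\rho_\gamma}$ can be mislabeled, and
\[
\text{Term I}\le2\mu(\{\rho^*<h<\hat\rho_\gamma\})\le2Lw^\vartheta.\qedhere
\]
\end{proof}

\subsection{Term II (Proof of Lemma \ref{lem:two})}\label{apx:two}

We use the negative association of multinomial counts \citep{jp}. If $N_Q$ are the counts of cells with disjoint interiors, and the functions $f_Q\ge0$ are all nondecreasing or all nonincreasing, then
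\begin{equation}\label{eq:na}
\E\prod_Qf_Q(N_Q)\le\prod_Q\E f_Q(N_Q).
\end{equation}
We also use that
\begin{equation}\label{eq:bd}
\mu(\partial_uM_\rho)\le2Lu^\alpha\qquad\text{for }\rho\in(\rho^*,\rho^{**}],\ u\in(0,1].
\end{equation}
This follows from Assumption~\ref{ass:flat} when $u\le1/L$, and is trivial otherwise.

\begin{proof}
Below, $C$ depends only on $d,L,\vartheta,\alpha$. By enlarging $C$ we may assume that $n$ is large.

\emph{Step 1: $\mathrm{err}_\delta$ is an upper confidence bound.}
Fix $\delta\in\cD$. Call a cell \emph{null} if $\mu(Q\cap A^*)=0$, and \emph{high} if $\hat h(Q)>\rho^*+\eta_\delta$. A null cell has $\bar h(Q)\le\rho^*$, and $\hat h(Q)$ has variance at most $\eta_\delta^2/16$. It is therefore high with probability at most $1/16$. By \eqref{eq:na}, the probability that at least half of $m$ given null cells are high is at most $2^m16^{-m/2}=2^{-m}$.

A family $S$ is determined by labeling the root and the children of each mixed cube, in breadth-first order, as inside, outside or mixed. Hence at most $3^{2^dK+1}$ families have $K(S)=K$, and
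\[
\sum_S2^{-\mathrm{pen}(S)}\le n^{-2}\sum_{K\ge0}3^{2^dK+1}4^{-2^d(K+1)}\le n^{-2}.
\]
With probability at least $1-|\cD|/n^2$, it follows that for all $\delta$ and $S$, either $S$ has fewer than $\mathrm{pen}(S)$ null cells or more than half of its null cells are not high. When $\hat\rho_\gamma\ge\rho^*$, a cell that is not high is rejected. So $S$ has at most $2N(S)+\mathrm{pen}(S)$ null cells.

There are finitely many cells that are not null, so they all meet $M_\rho$ for some $\rho\in(\rho^*,\rho^{**}]$. Their part outside $A^*$ lies in $\partial_\delta M_\rho$. By \eqref{eq:bd}, we obtain $\mu(S\setminus A^*)\le\mathrm{err}_\delta(S)$.
Since $\mu(\hat S\triangle A^*)=\mu(A^*)-\mu(\hat S)+2\mu(\hat S\setminus A^*)$, the definition of $\hat S$ gives
\begin{equation}\label{eq:oracle}
\text{Term II}\le\mu(A^*)-\mu(S)+2\,\mathrm{err}_\delta(S)\qquad\text{for all }\delta\in\cD\text{ and all }S.
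\end{equation}

\emph{Step 2: a good candidate.}
Take the dyadic $\delta$ in $[\xi_n^{1/\alpha},2\xi_n^{1/\alpha})$ and write $\eta=\eta_\delta$. For large $n$, we have $\delta\in\cD$, $\eta\le1/L$ and
\[
\delta^\alpha+\eta^\vartheta+\delta^d\log n\le C\xi_n .
\]
Let $S$ be the family of cells of side $\delta$ contained in $M:=M_{\rho^*+\eta}$. Since $M^{-\delta}\subseteq S\subseteq A^*$,
\[
\mu(A^*)-\mu(S)\le L\eta^\vartheta+2L\delta^\alpha\le C\xi_n .
\]
A mixed cube of side $u$ meets both $M$ and its complement, so it lies in $\partial_uM$. By \eqref{eq:bd}, there are at most $2Lu^{\alpha-d}$ such cubes. Summing over $u=2\delta,4\delta,\dots$ and using $d-\alpha\ge1$ gives $K(S)\le2L\delta^{\alpha-d}$. Hence $\delta^d\mathrm{pen}(S)\le C\xi_n$.

\emph{Step 3: few cells of $S$ are rejected.}
For $Q\in S$, let $e(Q)=\bar h(Q)-\rho^*$. We have $h>\rho^*$ almost everywhere on $Q$. If $e(Q)<s$, then Markov's inequality shows that $0<h-\rho^*<2s$ on at least half of $Q$. Therefore
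\begin{equation}\label{eq:flatcells}
\delta^d\,\#\{Q\in S:e(Q)<s\}\le2L(2s)^\vartheta .
\end{equation}
Let $Z$ be the number of $Q\in S$ with $\hat h(Q)\le\bar h(Q)-e(Q)/2$. By the Chernoff bound, $Q$ is counted with probability at most $\exp(-n\delta^de(Q)^2/(8L))=\exp(-2e(Q)^2/\eta^2)$. With \eqref{eq:flatcells}, this gives
\[
\delta^d\,\E Z\le\sum_{k\ge0}2L\big(2(k+1)\eta\big)^\vartheta\exp(-2k^2)\le C\eta^\vartheta .
\]
By \eqref{eq:na}, $\E2^Z\le\exp(\E Z)$. So $Z\le2\E Z+2\log_2n$ with probability at least $1-n^{-2}$, and then $\delta^dZ\le C\xi_n$.

Let $w=\hat\rho_\gamma-\rho^*\ge0$. A rejected cell of $S$ either has $e(Q)<2(w+\eta)$ or is counted by $Z$. Thus $\delta^dN(S)\le C(w^\vartheta+\xi_n)$ by \eqref{eq:flatcells}. Substituting into \eqref{eq:oracle} proves the bound. The events in Steps 1 and 3 do not depend on $\hat\rho_\gamma$, and they fail with total probability at most $2/n$.
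\end{proof}

\subsection{Complete Risk Bound}\label{apx:complete}

Let Assumption~\ref{ass:flat} hold. By \eqref{eq:decomp} and Lemmas \ref{lem:one} and \ref{lem:two}, there is $C_1=C_1(d,L,\vartheta,\alpha)$ such that, with probability at least $1-3/n$,
\begin{equation}\label{eq:unif}
|\hat\rho_\gamma-\rho^*|\le w_n(\gamma,\kappa),\qquad \ell(\mathbf B_\gamma,\mathbf A)\le C_1\big(w_n(\gamma,\kappa)^\vartheta+\xi_n\big)
\end{equation}
simultaneously for all $(\gamma,\kappa)$ with $P\in\cP(\gamma,\kappa)$. The first inequality holds on $E_1$ and does not need Assumption~\ref{ass:flat}.
Both losses are bounded, and $1/n$ is of smaller order than $r_n(\gamma\kappa)$ and $\xi_n$. Taking expectations proves the upper bounds. \qed

\section{Proof of the Lower Bounds in Theorem \ref{thm:minimax}}\label{apx:lower}

\subsection{Hidden Bridges (Proof of Lemma \ref{lem:bridge})}\label{apx:bridge}
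\begin{proof}
For the first claim, $\vartheta>0$ can be fixed arbitrarily. Let $p=2\kappa'+d/\gamma$ and $a_j=2^{-j}$. Let $a=a_J$ be the largest of these numbers with $a^p\le\log n/(4pn)$, and set
\[
\eps=a^{\kappa'}/4\asymp r_n(\gamma\kappa'),\qquad m=\lfloor a^{-1/2}/4\rfloor .
\]

\emph{Step 1: the sets.}
Let $t(x)=|x_1-1/2|$. All sets below are symmetric about $x_1=1/2$. The \emph{core} is $T_2=\{1/4\le t\le3/8\}$, and $W=\{3/8\le t\le(3+\eps^\vartheta)/8\}$ is a thin layer attached to it. Put $\sigma_2=1/8$. For $j\ge3$, put $\sigma_j=a_j^{1/\gamma'}\le a_j$ and
\[
T_j=\underbrace{\{a_j\le t\le a_j+\sigma_j,\ x_2\le\sqrt{a_j}\}}_{\text{plates}}\ \cup\ \underbrace{\{a_j\le t\le2a_j,\ x_2\le\sigma_j\}}_{\text{rods}} .
\]
The rods join $T_j$ to $T_{j-1}$. Hence $U_j=T_2\cup\dots\cup T_j$ has two components, at distance $2a_j$.

For $1\le k\le m$, let $z_k=(\sqrt a-ka,0,\dots,0)\in\mathbb R^{d-1}$. For $j>J$, let $Z_k^j$ be the union of the necklace $(1/2+a_j,z_k)+Y_\gamma(a_j)$ and its mirror image. The $k$th \emph{bridge} is
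\[
Z_k=\{(1/2,z_k)\}\cup\bigcup_{j>J}Z_k^j .
\]
It is closed and connected, and it joins the two plates of $T_J$. The bridges are disjoint. They lie in $\{t\le a,\ x_2\ge\frac34\sqrt a\}$, so they meet $\bigcup_jT_j$ only in null sets. By Proposition~\ref{prop:neck}(i),
$\mu(Z_k)\le\sum_{j>J}6a_j^{d/\gamma}\le2a^{d/\gamma}$.
We call $T_j$ and $Z_k^j$ the \emph{pieces of index $j$}.

\emph{Step 2: the densities.}
Assign heights as follows:
\[
\begin{array}{c|ccccc}
\text{set}&T_2&T_j\ (3\le j\le J)&T_j\ (j>J)&W&Z_k^j\ (j>J)\\\hline
\text{height}&1/2&\eps+a_j^\kappa/4&a_j^{\kappa'}/4&\eps&\eps+a_j^\kappa/4
\end{array}
\]
The heights of the $T_j$ decrease in $j$. For $j\ge3$ they lie in $[a_j^\kappa/4,\,a_j^{\kappa'}/2]$, and for $j>J$ they are less than $\eps$.
Let $f(x)$ be the largest height of a set $T_j$ or $W$ containing $x$, and let $g_k(x)$ be the largest height of a set $Z_k^j$ containing $x$. Both are zero if there is no such set.
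Then $g_k\le2\eps$, and $v:=\int g_k$ does not depend on $k$. For large $n$, $v\le\eps/2$. Define $P_0,\dots,P_m$ by the densities
\[
h_0=\rho_0+f,\qquad h_k=h_0+g_k-v,\qquad\text{where }\rho_0=1-\textstyle\int f\ge1/2 .
\]
These are bounded by $3/2$. Up to one point, each level set is a countable union of boxes, so the distributions are normal.

\emph{Step 3: split levels and separation.}
The level set of $P_0$ at $\rho_0+s$ is $X$ for $s\le0$. For $0<s\le1/2$ it is some $U_j$, together with $W$ if $s\le\eps$. So $\rho^*(P_0)=\rho_0$. Here either $j=2$ or $s\le a_j^{\kappa'}$, so the gap $2a_j$ satisfies Assumption~\ref{ass:sep} with exponent $\kappa'$.

For $k\ge1$, the level set of $P_k$ at $\rho_0-v+s$ is $X$ for $s\le0$. For $0<s\le\eps$ it is $U_j\cup W\cup Z_k$ for some $j\ge J$, which is connected. At $\rho_0-v+\eps+s$ with $0<s\le1/4$, it is the union of an initial segment of the sequence
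\[
T_2,\dots,T_J,Z_k^{J+1},Z_k^{J+2},\dots
\]
The last index $j$ in this segment satisfies $j=2$ or $s\le a_j^\kappa/4$, and there are two components at distance $2a_j$. So $\rho^*(P_k)=\rho_0-v+\eps$, and Assumption~\ref{ass:sep} holds with exponent $\kappa$.

For both $P_0$ and $P_k$, the piece of index $j+1$ is absent at level $\rho^*+s$, which implies $a_{j+1}^\kappa<4s$. We record for later use that therefore
\begin{equation}\label{eq:exactgap}
\dist(A^1_{\rho^*+s},A^2_{\rho^*+s})=4a_{j+1}\le4^{1+1/\kappa}s^{1/\kappa}.
\end{equation}

\emph{Step 4: thickness.}
We check the hypothesis of Proposition~\ref{prop:cube} for these level sets. Let $u\le1/8$. A point of $T_2$ lies in a cube of side $u$ in $T_2$, and the same holds for $T_2\cup W$.

Let $x\in T_i$ with $i\ge3$. If $u\le\sigma_i$, the plate or rod containing $x$ contains a cube of side $u$ through $x$. Otherwise, let $j\in[2,i)$ be the largest index with $\sigma_j\ge u$, so that $a_j<2u^{\gamma'}$. Moving $x$ along the first axis to $t=a_j$ takes it a distance at most $a_j$ and puts it in a plate of $T_j$, or in the core if $j=2$. There is a cube of side $u$ in $T_j$ through the new point, and this cube lies within $3u^{\gamma'}$ of $x$.

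Let $x\in Z_k^i$. If $u\le a_i^{1/\gamma}$, we use Proposition~\ref{prop:neck}(ii). Otherwise, suppose that some $j\in(J,i)$ has $a_j^{1/\gamma}\ge u$, and take the largest one. Then $x$ is within $a_j<2u^\gamma$ of $Z_k^j$, and Proposition~\ref{prop:neck}(ii) gives a cube within $4u^\gamma$ of $x$. If there is no such $j$, then $x$ is within $a<2u^\gamma$ of $T_J$, and the previous paragraph gives a cube within $5u^\gamma$ of $x$.

In every case, the cube belongs to each level set in Step 3 that contains the piece we started from. So the thickness function is at most $9\delta^{\gamma'}$ for $P_0$ and at most $15\delta^\gamma$ for $P_k$. Hence $P_0\in\cP(\gamma',\kappa')$ and $P_k\in\cP(\gamma,\kappa)$.

\emph{Step 5: Assumption~\ref{ass:flat}.}
Suppose that $\vartheta\gamma'\kappa\le1$. A piece of index $j\ge3$ has volume at most $2\sigma_j$.
For $s\le1/4$, the set $\{0<h-\rho^*<s\}$ is covered by one piece for each $j\ge3$ with $a_j^\kappa<4s$, together with $W$ if $s>\eps$. Its volume is thus at most
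\[
4(4s)^{1/(\gamma'\kappa)}+s^\vartheta\le5\cdot4^\vartheta s^\vartheta .
\]
The final bound is trivial for $s>1/4$.

Next, a component of a level set above $\rho^*$ is covered by finitely many pieces. Its half of the core, with or without $W$, contributes at most $4\delta$ to the volume of $\partial_\delta$. The pieces with $a_j\le\delta$ lie in $\{t\le2\delta\}$ and together contribute at most $6\delta$. Each other piece contributes at most $C_d\sqrt{a_j}\,\delta$, by \eqref{eq:box} and Proposition~\ref{prop:neck}(iii). The sum is at most $C_d\delta$. So Assumption~\ref{ass:flat} holds with $\alpha=1$ when $L$ is large in terms of $d,\vartheta$.

\emph{Step 6: indistinguishability.}
Let $c_{kl}=\int(g_k-v)(g_l-v)/h_0$, so that $1+c_{kl}=\int h_kh_l/h_0\ge0$. We have $h_0\ge\rho_0\ge1/2$, and $h_0=\rho_0$ almost everywhere on the bridges. For $k\ne l$, this gives $c_{kl}\le-2v^2/\rho_0+v^2/\rho_0\le0$. Also, $c_{kk}\le2\int g_k^2\le16\eps^2a^{d/\gamma}=a^p$. The mixture $\bar P=m^{-1}\sum_{k\ge1}P_k^n$ therefore satisfies
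\[
\chi^2(\bar P\,\|\,P_0^n)=\frac1{m^2}\sum_{k,l}(1+c_{kl})^n-1\le\frac{\exp(na^p)}{m}.
\]
Since $na^p\le\log n/(4p)$ and $\log m=(1+o(1))\log n/(2p)$, this is at most $1$ for large $n$. The total variation distance is then at most $1/2$.

Suppose that the target under each $P_k$ is at distance at least $D$ from the target under $P_0$. Consider the event that the estimate is at distance at least $D/2$ from the latter. Either it has probability at least $1/4$ under $P_0^n$, or its complement has probability at least $1/4$ under some $P_k^n$. So the largest risk is at least $D/8$.
For the split level we can take $D=\eps-v\ge\eps/2$. For the clusters we can take $D=\mu(W)=\eps^\vartheta/4$, because up to a null set $W$ is part of $A^*$ under $P_0$ and is disjoint from $A^*$ under $P_k$.
\end{proof}

\subsection{Rough Boundaries}

\begin{lemma}\label{lem:holes}
If $L$ is large enough in terms of $d,\vartheta,\alpha$, then for every $\kappa$ and all large $n$, the minimax risk for the clusters on $\cP(1,\kappa,\vartheta,\alpha)$ is at least $c\,\xi_n$, with $c>0$ independent of $n$.
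\end{lemma}
\begin{proof}
\emph{Step 1: construction.}
We place small holes in one cluster along a Cantor-type set, whose gaps preserve thickness.
Let $q=\lceil4^{1/\alpha}\rceil$, so that $q/(q-1)\le q^{\alpha/2}$. Let $\delta$ be the largest power of $1/q$ with $n\delta^{d+2\alpha/\vartheta}\le1$, and let $\eps=\delta^{\alpha/\vartheta}$.
Let $k\ge0$ be the largest integer with $\nu:=\delta(q-1)^k\le\delta^\alpha$. Then $\nu\asymp\delta^\alpha\asymp\xi_n$.
Put $\sigma=\delta q^k$. Since $\sigma=\nu(q/(q-1))^k\le\delta^\alpha(\sigma/\delta)^{\alpha/2}$, we have $\sigma\to0$. We take $n$ large enough that $\sigma\le1/8$ and $\eps<1/2$.

Let $F_0=[0,1]$, divided into intervals of length $\sigma$. To obtain $F_{j+1}$, cut each interval of $F_j$ into $q$ equal parts and discard the first. So $F_j$ consists of intervals of length $\sigma q^{-j}$ and has total length $(1-1/q)^j$. Let
\[
G_j=[1/4,1/4+\sigma]\times F_j\times[0,1]^{d-2}.
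\]
The set $G_k$ has volume $\nu$ and is tiled by cubes of side $\delta$. The \emph{hole} of a tile is the interior of the concentric cube of side $\delta/3$.

Let $R_1=\{x_1\le1/4+\sigma\}$ and $R_2=\{x_1\ge3/4\}$. For a binary vector $\omega$ indexed by the holes, let $f_\omega$ equal $\eps\omega_H$ on each hole $H$, $1/2$ on the rest of $R_1\cup R_2$, and $0$ elsewhere. Let $h_\omega=f_\omega+1-\int f_\omega\in[1/2,3/2]$.
The split level is $1-\int f_\omega$. Above it, each relevant level set consists of $R_2$ and a set $A$ obtained from $R_1$ by removing some holes. The set $A$ is connected because $d\ge2$, and $\dist(A,R_2)\ge3/8$. So Assumptions \ref{ass:split} and \ref{ass:sep} hold. The flatness condition holds for $L\ge2^\vartheta$, since the holes have total volume at most $\eps^\vartheta$.

\emph{Step 2: thickness.}
We apply Proposition~\ref{prop:cube} with exponent $1$. Only points $x\in A\cap G_0$ need an argument.
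If $u\le\delta/3$, then $x$ lies in a cube of side $\delta/3$ contained in $A$. If $u>\sigma/q$, then $x$ is within $qu$ of $\{x_1\le1/4\}$.
Otherwise $k\ge1$, and we take the largest $j\in[1,k]$ with $\sigma q^{-j}\ge u$. It satisfies $\sigma q^{-j}<qu$. The coordinate $x_2$ is within $\sigma q^{1-j}<q^2u$ of a discarded interval of length at least $\sigma q^{-j}$, and the part of $G_0$ above this interval has no holes.
In all cases, $A$ contains a cube of side $u$ within $(q^2+1)u$ of $x$.

\emph{Step 3: boundary exponent.}
The faces $x_1=1/4+\sigma$ and $x_1=3/4$ each contribute at most $2u$ to the volume of $\partial_u$. The rest of $\partial_uA$ lies within $u$ of the boundaries of the holes.
For $u\le\delta$, this part has volume at most $C_d(u/\delta)\nu\le C_du^\alpha$. For $u>\sigma$, it has volume at most $3u$.
For $\delta<u\le\sigma$, choose $j\in[0,k]$ with $u\le\sigma q^{-j}<qu$. Then the volume is at most
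\[
\mu(G_j^{+u})\le9\mu(G_j)=9\nu\Big(\frac q{q-1}\Big)^{k-j}\le9\big(\delta q^{k-j}\big)^\alpha\le9qu^\alpha .
\]
So every $h_\omega$ belongs to the class when $L$ is large.

\emph{Step 4: Assouad's argument.}
Let $\omega,\omega'$ differ only at the hole $H$. Then $h_\omega-h_{\omega'}=\pm\eps(\mathbf 1_H-\mu(H))$. The Kullback--Leibler divergence between the $n$-sample laws is at most $2n\eps^2\mu(H)\le2/9$, so their total variation distance is at most $1/3$.
For any set $B$, the volumes of $H\cap(B\triangle A^*)$ under $\omega$ and $\omega'$ sum to $\mu(H)$. With $B=B_1\cup B_2$, their expectations therefore sum to at least $\frac23\mu(H)$. Averaging over $\omega$ and summing over the holes gives a risk of at least $3^{-d-1}\nu\asymp\xi_n$.
\end{proof}

\subsection{Complete Lower Bound}

Lemma~\ref{lem:bridge} with $(\gamma',\kappa')=(\gamma,\kappa)$ gives the lower bound for the split level.
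The class $\cP(\gamma,\kappa,\vartheta,\alpha)$ contains both $\cP(1,\kappa,\vartheta,\alpha)$ and $\cP(\gamma,\kappa,\vartheta,1)$. So Lemma~\ref{lem:holes} gives the term $\xi_n$, and Lemma~\ref{lem:bridge} gives the term $r_n(\gamma\kappa)^\vartheta$ when $\vartheta\gamma\kappa\le1$.
When $\vartheta\gamma\kappa>1\ge\alpha$, we have $r_n(\gamma\kappa)^\vartheta=o(\xi_n)$, and nothing more is needed. \qed

\section{Proofs from Section \ref{sec:adapt}}\label{apx:adapt}

\subsection{Proof of Theorem \ref{thm:adapt}}\label{apx:lepski}
\begin{proof}
\emph{Necessity.}
Suppose that \eqref{eq:cond} fails for $(\gamma,\kappa)$ and $(\gamma',\kappa')$. If $\gamma>\gamma'$, it also fails with both pairs equal to $(\gamma',\kappa')$. If $\kappa'>\kappa$, it also fails with both pairs equal to $(\gamma,\kappa)$. So we may assume that $\gamma\le\gamma'$ and $\kappa'\le\kappa$. An estimator with the stated rates would have risk $o(r_n(\gamma\kappa'))$ on both classes, contradicting Lemma~\ref{lem:bridge}.

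\emph{Sufficiency.}
For $\beta$ in the range of $b$, let $g(\beta)$ and $k(\beta)$ be the infima of $\gamma$ and of $\kappa$ over the pairs in $\Theta$ with $b(\gamma,\kappa)\ge\beta$. Both functions are nondecreasing, and \eqref{eq:cond} gives $g(\beta)k(\beta)\ge\beta>0$.

We treat both targets together. For the split level, set $y_\beta=\hat\rho_{g(\beta)}$ and $R(\beta)=w_n(g(\beta),k(\beta))$. For the clusters, set $y_\beta=\mathbf B_{g(\beta)}$ and $R(\beta)=C_1(w_n(g(\beta),k(\beta))^\vartheta+\xi_n)$. In both cases $R$ is nonincreasing. The set $\mathcal Y$ of all $y_\beta$ is finite, since Algorithm~\ref{alg:main} has finitely many possible outputs for a given $n$. Define
\[
\mathcal Y_\beta=\{y\in\mathcal Y: y\text{ is within }2R(\beta')\text{ of }y_{\beta'}\text{ for all }\beta'\le\beta\text{ in the range of }b\}.
\]
These finite sets are nested. The estimator returns an element of the smallest nonempty one, or a default value if all are empty. It is a function of the cell counts and hence is measurable.

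Let $P\in\cP(\gamma,\kappa)$ with $(\gamma,\kappa)\in\Theta$, let $\beta=b(\gamma,\kappa)$, and work on the event of \eqref{eq:unif}. For each $\beta'\le\beta$ we have $P\in\cP(g(\beta'),k(\beta'))$, so $y_{\beta'}$ is within $R(\beta')$ of the target. Thus $y_\beta\in\mathcal Y_\beta$. The output therefore lies in $\mathcal Y_\beta$, and it is within $3R(\beta)$ of the target. Finally, $w_n(g(\beta),k(\beta))=O(r_n(\beta))$, and the failure event adds $O(1/n)$ to the risk.
\end{proof}

\subsection{Proof of Corollary \ref{cor:adapt}}
\begin{proof}
(i) Take $b(\gamma,\kappa)=\gamma\kappa$. If two pairs are comparable, the smaller one has product at most $\gamma\kappa'$, so \eqref{eq:cond} holds. If $\gamma<\gamma'$ and $\kappa'<\kappa$, then $\gamma\kappa'<\min\{\gamma\kappa,\gamma'\kappa'\}$, so it fails.

(ii) A polynomial rate on $\cP(\gamma,\kappa)$ is $O(r_n(\beta))$ for some $\beta>0$. The estimator also has rate $r_n(\beta)$ on $\cP(\gamma_0,\beta/\gamma_0)$. Then \eqref{eq:cond} requires $\beta\le\gamma\beta/\gamma_0$, which is false.

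(iii) Condition \eqref{eq:cond} holds because $\min\{\gamma,\kappa,\gamma',\kappa'\}^2\le\gamma\kappa'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
\begin{proof}
For the lower bound, take $(\gamma',\kappa')=(\gamma,\kappa)$ in Section~\ref{apx:bridge}. By \eqref{eq:exactgap}, all distributions used there satisfy \eqref{eq:exact} when $L\ge4^{1+1/\kappa}$.

For the upper bounds, we first estimate $\kappa$ from one observed gap. Let $w=w_n(\gamma_0,\kappa_0)$, and take $n$ large enough that $4w\le1/L$. Let $\delta$ be the minimizer in \eqref{eq:w}, and set
\[
r=L\delta^{\gamma_0},\qquad\lambda=\hat\rho_{\gamma_0}+2w,\qquad\Lambda=2L\cdot3^{1/\kappa_0}.
\]
Define $\hat\kappa$ by $w^{1/\hat\kappa}=\hat\tau_\delta(\lambda)/\Lambda$, with $\hat\kappa=\kappa_0$ if the observed gap is zero.

Let $P\in\cP_{\rm ex}(\gamma,\kappa)\subseteq\cP(\gamma_0,\kappa)$ and work on $E_1$. By Lemma~\ref{lem:one}, $\lambda-\rho^*\in[2w,3w]$. We also have $2\eps_\delta\le w$ and $w^{1/\kappa}\ge w^{1/\kappa_0}\ge5Lr$. We apply Lemma~\ref{lem:gap} with exponents $(\gamma_0,\kappa)$. Part (c) with $s=w$, and part (a) with \eqref{eq:exact}, give
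\[
\frac{w^{1/\kappa}}{\Lambda}\le\frac{w^{1/\kappa}}{2L}\le\hat\tau_\delta(\lambda)\le L(3w)^{1/\kappa}+2r\le\Lambda w^{1/\kappa}.
\]
It follows that
\[
\frac1\kappa\le\frac1{\hat\kappa}\le\frac1\kappa+\frac{2\log\Lambda}{\log(1/w)} .
\]
Since $w$ decays polynomially in $n$, we have $\kappa-C/\log n\le\hat\kappa\le\kappa$ for a constant $C$.

Now run the selection rule of Section~\ref{apx:lepski} with $\Theta=(0,1]\times\{\hat\kappa\}$ and $b(\gamma,\hat\kappa)=\gamma\hat\kappa$. The event of \eqref{eq:unif} is contained in $E_1$ and covers all exponents at once, so the dependence of $\hat\kappa$ on the data causes no difficulty. On this event $P\in\cP(\gamma,\hat\kappa)$. The errors for the split level and the clusters are therefore at most $3w_n(\gamma,\hat\kappa)$ and $3C_1(w_n(\gamma,\hat\kappa)^\vartheta+\xi_n)$, respectively.

Finally, every $\delta'\in\cD$ has $5L^2\delta'^\gamma\ge1/n$, so
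\[
(5L^2\delta'^\gamma)^{\hat\kappa}\le n^{\kappa-\hat\kappa}(5L^2\delta'^\gamma)^\kappa\le e^C(5L^2\delta'^\gamma)^\kappa .
\]
For large $n$, this gives $w_n(\gamma,\hat\kappa)\le e^Cw_n(\gamma,\kappa)=O(r_n(\gamma\kappa))$. The failure event adds $O(1/n)$ to each risk.
\end{proof}

\end{document}
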